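\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\MS}{\texttt{Matrix-Sum}}

\begin{document}
\title{Optimal Cheap Talk with $n$ States and $m$ Actions\\ Takes Time $m^{\Theta(n^2)}$ under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a finite \emph{cheap talk} game, a sender observes one of $n$ states and sends a costless message to a receiver, who picks one of $m$ actions. Babichenko, Talgam-Cohen, Xu and Zabarnyi showed that finding a sender-optimal equilibrium is NP-hard, but takes polynomial time for each fixed $n$. The degree of their polynomial is about $n^{n+1}$.

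We show that under the Exponential Time Hypothesis (ETH), the right degree is $\Theta(n^2)$. For every large fixed $n$, time $m^{\Omega(n^2)}$ is needed even to tell whether some exact equilibrium gives both players at least $1-1/n$, or every equilibrium gives both at most $2/n$, with utilities in $[0,1]$. A matching algorithm has exponent $n\lfloor n/2\rfloor+O(1)$. We also prove an unconditional result with an exact exponent. For every fixed $n\ge2$, the sender's equilibrium utilities form a union of $O(m^{n\lfloor n/2\rfloor})$ intervals, and on a set of games of positive measure they include $\Omega(m^{n\lfloor n/2\rfloor})$ isolated points.
\end{abstract}

\section{Introduction}
\label{sec:intro}
How hard is it to give credible advice when the adviser has only a few things she might know? The standard model of advice without commitment is the \emph{cheap talk} game of Crawford and Sobel~\cite{CS82}. When the adviser can commit, as in Bayesian persuasion~\cite{KG11}, her best policy solves a linear program (see~\cite{DX16}). When she cannot, one has to optimize over the equilibria of a game.

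Babichenko, Talgam-Cohen, Xu and Zabarnyi~\cite{BTXZ} proved that this optimization is NP-hard. They also proved that it takes polynomial time when the number $n$ of states is fixed \cite[Proposition~4.1]{BTXZ}. Their algorithm passes to a bimatrix game with $n^n$ rows and $m^n$ columns, where $m$ is the number of actions, and tests about $m^{n^{n+1}}$ supports.

One might expect an exponent linear in $n$ to be achievable. The input is a pair of $n\times m$ matrices, beliefs lie in a simplex of dimension $n-1$, and $n$ signals suffice. An ordinary $n\times m$ bimatrix game can indeed be solved in time $m^{O(n)}$ for fixed $n$. \emph{We show that, under ETH, the best possible exponent for cheap talk is quadratic in the number of states.}

\subsection{Our Model and Results}
We use the model of~\cite{BTXZ}. A \emph{sender} (she) observes a state drawn from a common prior and sends a signal. A \emph{receiver} (he) updates his belief and takes an action. Both may randomize, and both utilities depend only on the state and the action. Equilibria are exact throughout the paper, so approximation refers only to the objective. We write $L$ for the bit length of the input.

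Our main result is a lower bound (Theorem~\ref{thm:main}). Under ETH, there is a constant $c>0$ such that, for every large fixed $n$, no algorithm with running time $O(m^{cn^2})$ distinguishes two kinds of games with utilities in $[0,1]$:
\begin{enumerate}
\item Some equilibrium gives both players at least $1-1/n$.
\item In every equilibrium the receiver ignores the signal, the sender gets $0$, and the receiver gets at most $2/n$.
\end{enumerate}
The hard games have a uniform prior and utilities of $O(\log m)$ bits, and the sender's utility is within $1/n$ of being state-independent. Because of the gap, the bound applies to every constant-factor approximation of the sender's utility, the receiver's utility, or the welfare.

The bound is tight up to the value of $c$. Any linear combination of the two utilities can be maximized over equilibria in time $f(n)\,m^{n\lfloor n/2\rfloor}\poly(L)$ for some function $f$ (Theorem~\ref{thm:alg}). More generally, time $f(K)\,m^{O(K^2)}\poly(L)$ suffices when the sender's utility matrix has $K$ distinct rows, however many states there are (Proposition~\ref{pro:types}).

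Our second lower bound needs no complexity assumption, and its exponent is exact (Theorem~\ref{thm:count}). For every fixed $n\ge2$, the largest possible number of connected components of the set of the sender's equilibrium utilities is
\[
\Theta\big(m^{n\lfloor n/2\rfloor}\big).
\]
For two, three and four states this is $\Theta(m^2)$, $\Theta(m^3)$ and $\Theta(m^8)$. Almost every game in a certain open set has this many isolated equilibrium utilities.

\subsection{Our Techniques}
An equilibrium can use $n$ signals, and after each of them the receiver can mix over $\Omega(n)$ actions. It can therefore record $\Omega(n^2)$ choices from long lists. There are two obstacles to turning this into a lower bound.
\begin{enumerate}
\item \emph{The signals share few numbers.} When all posteriors have full support, the sender's incentive constraints say only that all signals give her the same vector of $n$ payoffs. Through this vector we must enforce $\Omega(n^2)$ equations between choices made after different signals. We force the receiver's mixing probabilities to divide the relevant integers by distinct primes. One equation between sums of these fractions then implies all the desired equations.
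\item \emph{Unintended mixtures must be excluded.} Averaging two entries of one list would replace the discrete problem by a convex relaxation. We insert extra actions so that two such entries are never best responses together. After an extra action, the sender slightly prefers that the receiver be wrong about the state. This conflict is what allows us to exclude the extra actions from every equilibrium.
\end{enumerate}

\subsection{Related Literature}
\noindent\textbf{Complexity of cheap talk.} The closest work is~\cite{BTXZ}. Its reduction uses a number of states linear in the size of the formula, so it does not bound the exponent for fixed $n$. We know of no earlier lower bound on that exponent that grows with $n$. From \cite[Proposition~3.7]{BTXZ} we borrow the idea of using tangents to a convex function, together with actions that are bad for the sender, to restrict the posteriors. That construction spends at least one action on each permitted posterior, whereas we need $m^{\Omega(n)}$ posteriors. For a state-independent sender, Lipnowski and Ravid~\cite{LR20} characterize the sender's best utility, and this yields an efficient algorithm (see the discussion in~\cite{BTXZ}). Proposition~\ref{pro:types} covers both this case and the case of few states. Bedaywi et al.~\cite{BEHR} study a different computational question, that of finding short protocols for players with common interests.

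\medskip
\noindent\textbf{Structure and number of equilibria.} Our algorithms use standard tools. Describing an equilibrium by the sender's interim payoffs and a splitting of the prior is classical~\cite{AH03,Forges20}, and Koller and Megiddo~\cite{KM96} enumerate small supports in extensive form games. Park~\cite{Park97} proved that generic cheap talk games have finitely many equilibrium outcomes. Theorem~\ref{thm:count} gives a sharp quantitative counterpart for the sender's utilities. For bimatrix games, Keiding~\cite{Keiding97} bounded the number of equilibria using the Upper Bound Theorem for polytopes, as we do, and von Stengel~\cite{vS99} used polytopes with many vertices to construct games with many equilibria. See~\cite{ITS26} for non-square games.

\medskip
\noindent\textbf{Lower bounds under ETH.} Splitting a formula into blocks and listing the assignments of each block is a standard step; see, e.g., P\u{a}tra\c{s}cu and Williams~\cite{PW10}. Cygan et al.~\cite{CFG17} use a related grouping that limits the interaction between any two groups. Packing many integer equations into one by means of prime denominators is the device that Wojtczak~\cite{Woj18} used for rational Subset Sum. Hunkenschr\"oder et al.~\cite{HKKLL} prove lower bounds for block-structured integer programs whose exponent is a product of block dimensions, which is similar in spirit to our bound.

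\subsection{Paper Organization}
Section~\ref{sec:model} defines the model and a family of receiver utilities used in both constructions. Section~\ref{sec:hard} proves the running time lower bound, and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:count} counts equilibrium utilities. Section~\ref{sec:discussion} discusses limitations and open questions.

\section{The Model}
\label{sec:model}
\paragraph{Games and strategies.} A game consists of a state set $\Omega=[n]=\{1,\dots,n\}$ with $n\ge2$, a prior $\mu$ of full support, a set $A$ of $m$ actions, and utilities $u_S,u_R:\Omega\times A\to\R$. Inputs to algorithms are rational. We extend the utilities linearly in both arguments. For a mixed action $\alpha$, we write $u_S(\alpha)$ for the vector $(u_S(\omega,\alpha))_{\omega\in\Omega}$. The set of actions maximizing $u_R(p,\cdot)$ is $\BR(p)$, and $e_1,\dots,e_n$ are the unit vectors of $\R^n$.

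The sender chooses a \emph{signaling policy} $\pi:\Omega\to\Delta(\Sigma)$, where $\Sigma$ may be any finite set.\footnote{Infinite discrete signal sets give neither player any new equilibrium utility \cite[Propositions~2.4 and~3.10]{BTXZ}.} The receiver chooses a mixed action $s_\sigma$ for each signal $\sigma$. Unused signals can be treated as copies of a used one, so ``signal'' will always mean a signal of positive probability. A signal $\sigma$ induces a posterior $p_\sigma$, and the posteriors average to $\mu$. Conversely, every decomposition $\mu=\sum_\sigma q_\sigma$ into nonzero nonnegative vectors defines a policy $\pi(\sigma\mid\omega)=q_\sigma(\omega)/\mu(\omega)$, under which $p_\sigma$ is proportional to $q_\sigma$.

\begin{definition}[Cheap talk equilibrium]
A pair $(\pi,s)$ is an \emph{equilibrium} if, for all signals $\sigma$ and $\tau$:
\begin{itemize}
\item $\supp(s_\sigma)\subseteq\BR(p_\sigma)$;
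\item $u_S(\omega,s_\sigma)\ge u_S(\omega,s_\tau)$ for every $\omega\in\supp(p_\sigma)$.
\end{itemize}
\end{definition}

We denote the expected utilities by $U_S$ and $U_R$. The sender's \emph{interim vector} $v$ is given by $v(\omega)=\max_\sigma u_S(\omega,s_\sigma)$. In equilibrium $U_S=\langle\mu,v\rangle$, and
\begin{equation}\label{eq:full}
u_S(s_\sigma)=v\quad\text{whenever $p_\sigma$ has full support.}
\end{equation}

\paragraph{The complexity assumption.} Call a CNF formula \emph{sparse} if every clause has between one and three literals and every variable occurs in at most three clauses. We use ETH~\cite{IP01} in the following standard form, which follows from the Sparsification Lemma~\cite{IPZ01} and from replacing variables by copies~\cite{Tovey84}: there is $\gamma>0$ such that no algorithm decides satisfiability of sparse formulas with $\nu$ variables in time $O(2^{\gamma\nu})$.

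\paragraph{Example.} Take two equally likely states. The receiver announces an estimate of the probability of state $2$ from the grid $\{0,\frac1{2N+1},\dots,1\}$ and suffers a quadratic loss. He is willing to mix two neighboring estimates exactly when his belief is their midpoint. Let the sender's payoff vectors alternate between $(0,1)$ and $(0,-1)$ along the estimates below $\frac12$, and between $(1,0)$ and $(-1,0)$ along those above $\frac12$.

Choose a neighboring pair on each side, split the prior into the two midpoints, and let the receiver mix evenly at each. Both signals give the sender the vector $(0,0)$, so this is an equilibrium. The two choices are independent, which gives $N^2$ equilibria. Our constructions have $n$ signals, and $\Omega(n)$ of them each make $\Omega(n)$ such choices.

\subsection{Guessing Games}
\label{sub:guess}
In both constructions the prior is uniform, and the receiver either takes a safe action or guesses the state. There are many ways to make each guess, and small payoff terms decide among them. Put
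\[
\kappa=\frac1{100n^2},\qquad \delta=\frac{\kappa^2}{6}.
\]
For a state $i$ and a posterior $p$, let $y^i(p)\in\R^{n-1}$ list the numbers $p(\omega)/\kappa-3$ for $\omega\ne i$, in order of $\omega$. For $y\in[-1,1]^{n-1}$, let $p^i(y)$ be the unique posterior $p$ with $y^i(p)=y$. It belongs to
\[
Q_i=\{p:\|y^i(p)\|_\infty<2\}=\{p:\kappa<p(\omega)<5\kappa\text{ for all }\omega\neq i\}.
\]
All posteriors in $Q_i$ have full support.

A \emph{guessing game} has a \emph{default action} $a_0$ and disjoint \emph{groups} of actions $A_1,\dots,A_n$. Each action $a$ in a group has a \emph{label} $g_a$, which is an affine function on $\R^{n-1}$. Each group consists of:
\begin{itemize}
\item One or more \emph{inner actions}. We may choose their labels freely, provided that the absolute values of the coefficients of each label, including its constant term, sum to at most $1$.
\item $2(n-1)$ \emph{fences}, with labels $5y_j-7$ and $-5y_j-7$ for $j\in[n-1]$.
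\end{itemize}
The receiver's utility is defined by the affine functions
\[
u_R(p,a_0)=\frac1n+2\kappa,\qquad u_R(p,a)=p(i)+\delta\,g_a(y^i(p))\quad\text{for }a\in A_i.
\]

\begin{lemma}\label{lem:guess}
In every guessing game, the following hold for all $i\in[n]$ and all posteriors $p$.
\begin{enumerate}
\item[(a)] Every $a\in A_i$ satisfies $|u_R(p,a)-p(i)|\le\kappa$. If $\BR(p)$ meets $A_i$, then $p(i)>1/n$.
\item[(b)] If $\BR(p)$ contains an inner action of $A_i$, then $p\in Q_i$ and $\BR(p)\subseteq A_i$. This remains true if every entry of $u_R$ is changed by less than $\delta/2$.
\item[(c)] For $y\in[-1,1]^{n-1}$, the set $\BR(p^i(y))$ consists of the inner actions of $A_i$ whose labels are largest at $y$.
\item[(d)] If $p_j\in Q_j$ for all $j\in[n]$, then $\mu$ is a convex combination of $p_1,\dots,p_n$ with positive weights. Conversely, if $\mu$ is a convex combination of points of $\bigcup_jQ_j$, then every $Q_j$ contains one of these points.
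\end{enumerate}
\end{lemma}

The proof is a short calculation, given in Appendix~\ref{app:guess}. Our inner actions will have either the label $0$ or a label of the form
\begin{equation}\label{eq:label}
g_{\ell,t}(y)=\tfrac14\big(2t\,y_{2\ell-1}+y_{2\ell}-t^2\big),\qquad 1\le \ell\le n/2,\quad t\in[0,1],
\end{equation}
with the convention $y_n=0$. For fixed $\ell$ and $y$, this is a strictly concave quadratic function of $t$, with its peak at $t=y_{2\ell-1}$.

\section{The Hardness of Cheap Talk with Few States}
\label{sec:hard}

\begin{theorem}\label{thm:main}
Assume ETH. There are constants $c>0$ and $n_0$ such that, for every fixed $n\ge n_0$, no algorithm with running time $O(m^{cn^2})$ distinguishes the following two cases for games with $n$ states and $m$ actions:
\begin{itemize}
\item \textup{(Yes)} Some equilibrium has $U_S\ge1-1/n$ and $U_R\ge1-1/n$.
\item \textup{(No)} There is an action that the receiver plays with probability one in every equilibrium, and it yields $U_S=0$ and $U_R\le2/n$.
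\end{itemize}
This holds even if the prior is uniform, all utilities lie in $[0,1]$ and have a common denominator $m^{O(1)}$, and the sender's utility for each action varies by at most $1/n$ across states.
\end{theorem}

\begin{corollary}\label{cor:approx}
Assume ETH, and consider games with utilities in $[0,1]$ and any one of the objectives $U_S$, $U_R$ and $(U_S+U_R)/2$. For no function $f$ can an algorithm with running time $f(n)\,m^{o(n^2)}\poly(L)$ find an equilibrium that is optimal within a constant factor, or within an additive constant smaller than $1$.
\end{corollary}

Indeed, for large fixed $n$, such an algorithm would return a value above $2/n$ exactly in the Yes case, and the games of Theorem~\ref{thm:main} have $L=O(m\log m)$.

The proof of the theorem passes through an intermediate problem. It asks for a $k\times k$ matrix in which every row and every column is a sum of $k$ vectors taken from prescribed lists.

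\begin{definition}
An instance of \MS{} with parameters $(k,N)$ consists of lists $\mathcal L_{i,\ell}$ for $i\in[2k]$ and $\ell\in[k]$. Each list contains $N$ vectors from $\{0,\dots,N\}^k$, with repetitions allowed. A \emph{solution} is a choice of one vector $x_{i,\ell}$ from each list such that the sums $x_i=\sum_{\ell}x_{i,\ell}$ satisfy
\[
x_i(j)=x_{k+j}(i)\qquad\text{for all }i,j\in[k].
\]
\end{definition}

\begin{proposition}\label{pro:sat}
Given $k$ and a sparse formula with $\nu$ variables, let $N=2^{\lceil9\nu/k^2\rceil+12k^3}$. In time $\poly(N,\nu)$ one can construct an instance of \MS{} with parameters $(k,N)$ that has a solution if and only if the formula is satisfiable.
\end{proposition}

\begin{proposition}\label{pro:reduction}
Given an instance of \MS{} with parameters $(k,N)$ and an integer $n\ge4k+2$, one can construct in time $\poly(n,N)$ a game with $n$ states and $O(n^2N+n^3)$ actions that obeys the restrictions of Theorem~\ref{thm:main}. The game is in the Yes case if the instance has a solution, and in the No case otherwise.
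\end{proposition}

Proposition~\ref{pro:sat} is proved in Appendix~\ref{app:sat}, and Proposition~\ref{pro:reduction} in the next subsection. We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $n\ge25$ and let $k=\lfloor(n-2)/4\rfloor\ge n/5$. The two propositions turn a sparse formula with $\nu$ variables into a game with $m=O(N)=O(2^{225\nu/n^2})$ actions. The game is in the Yes case if the formula is satisfiable, and in the No case otherwise. The construction takes time $O((N\nu)^D)$ for an absolute constant $D$. This is $O(2^{\gamma\nu})$ once $n^2>225D/\gamma$. For $c=\gamma/225$, an algorithm with running time $O(m^{cn^2})$ would therefore decide satisfiability in time $O(2^{\gamma\nu})$, contradicting ETH.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:reduction}: From Matrix Sums to Equilibria}

\subsubsection*{Step 1: Constructing the Game}
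Let $M=3k^2$ and $P=(kN+k^2)^2$. Choose distinct primes $\rho_{i,j}$ for $i,j\in[k]$ with $kN<\rho_{i,j}\le P$. They exist because, for $r\ge2$, the $r$th prime lies in $(r,r^2]$. For $i,j\in[k]$, also put $\rho_{k+j,i}=\rho_{i,j}$.

\medskip
\noindent\textbf{States.} We build a guessing game on $[n]$. State $i\in[2k]$ will record a fingerprint of the sum $x_i$. States $2k+\ell$ for $\ell\in[k]$ will force a choice from every list. States $3k+j$ for $j\in[k]$ will force division by the primes. States $n-1$ and $n$ are called \emph{guards}. Any other states are padding.

\medskip
\noindent\textbf{Actions.} The groups $A_1,\dots,A_{2k}$ are \emph{line groups}, one for each row and column of the matrix. All other groups are \emph{checker groups}. Table~\ref{tab:actions} lists their \emph{working actions}. These are inner actions, and each of them has a \emph{code} $d_a\in\mathbb Z^n$. Every entry of a code is at most $MP$ in absolute value, and the entries at the guards are $0$.

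\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Working action & Label & Code\\
\midrule
\multicolumn{3}{l}{\emph{In the line group $A_i$}}\\
item: the $r$th vector $x$ of $\mathcal L_{i,\ell}$ & $g_{\ell,r/N}$ & $M\big(e_{2k+\ell}+\sum_{j=1}^kx(j)\,e_{3k+j}\big)$\\
divider $j\in[k]$ & $0$ & $M\big(e_i-\rho_{i,j}\,e_{3k+j}\big)$\\
filler $i'\in[2k]\setminus\{i\}$ & $0$ & $Me_{i'}$\\
idle & $0$ & $0$\\
\midrule
\multicolumn{3}{l}{\emph{In each checker group}}\\
cell $(i,j)\in[k]^2$ & $0$ & $\sum_{\ell=1}^ke_{2k+\ell}+M(e_i+e_{k+j})$\\
idle & $0$ & $\sum_{\ell=1}^ke_{2k+\ell}$\\
\bottomrule
\end{tabular}
\caption{The working actions. Labels determine $u_R$, and codes determine $u_S$.}
\label{tab:actions}
\end{table}

Each line group also has inner actions called \emph{separators}, with labels $g_{\ell,(2r+1)/(2N)}$ for $\ell\in[k]$ and $r\in[N-1]$. Suppose that two items from one list give the receiver the same utility at some posterior. By strict concavity in~\eqref{eq:label}, a separator between them gives him strictly more. Hence
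\begin{equation}\label{eq:one}
\text{at every posterior, at most one item from each list is a best response.}
\end{equation}
Separators and fences are together called \emph{spoilers}. Thus every action other than $a_0$ is either a working action or a spoiler.

\medskip
\noindent\textbf{Sender's utility.} Let $\eta=1/(2n^2)$, and set $u_S(\omega,a_0)=0$ in every state. For a working action $a$, set
\[
u_S(\omega,a)=\begin{cases}
1&\text{if $\omega$ is a guard,}\\[2pt]
1-\dfrac\eta2+\dfrac{\eta}{2MP}\,d_a(\omega)&\text{otherwise.}
\end{cases}
\]
For a spoiler $a\in A_i$, set
\[
u_S(\omega,a)=\begin{cases}
1-1/n&\text{if }\omega=i,\\
1&\text{if $\omega\ne i$ and $i$ is a guard,}\\
1-\eta&\text{if $\omega\ne i$ and $i$ is not a guard.}
\end{cases}
\]
So every non-default action pays the sender an amount in $[1-\eta,1]$, except that a spoiler of $A_i$ pays $1-1/n$ in state $i$.

\medskip
\noindent\textbf{Size and normalization.} The number $m$ of actions is $O(n^2N+n^3)$ and is at least $\max\{n,N\}$. By Lemma~\ref{lem:guess}(a), the receiver's utilities lie in $[-\kappa,1+\kappa]$. The output game uses the normalized utility $(u_R+\kappa)/(1+2\kappa)$, which lies in $[0,1]$ and has the same best responses. The sender's utilities are multiples of $1/(4n^2MP)$, the coefficients of all labels are multiples of $1/(16N^2)$, and $1/\kappa=100n^2$. Hence all utilities have a common denominator that is polynomial in $n$ and $N$, and so in $m$.

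\subsubsection*{Step 2: Extracting a Solution from an Equilibrium}
Fix an equilibrium in which some action other than $a_0$ has positive probability. We first determine its structure.

\begin{lemma}\label{lem:structure}
After each signal, the receiver plays only working actions, all from one group. Every group is played after some signal. The mean code $\sum_as_\sigma(a)\,d_a$ is the same for all signals $\sigma$.
\end{lemma}

\begin{proof}
Let $w_\sigma=1-s_\sigma(a_0)$. Some signal has $w_\sigma>0$, and this signal gives the sender a positive payoff in every state. A signal with $w_\sigma=0$ would give her $0$ and would not be sent. Hence $w_\sigma>0$ for all $\sigma$.

We claim that the support of every $s_\sigma$ contains a working action. Suppose otherwise, and among the signals that violate the claim choose $\sigma$ with the smallest $w_\sigma$. By Lemma~\ref{lem:guess}(b), every signal $\tau$ that satisfies the claim has $w_\tau=1$. Thus $w_\sigma\le w_\tau$ for all signals $\tau$.

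Some group $A_i$ has probability at least $w_\sigma/n$ under $s_\sigma$, and all of this probability is on spoilers. By Lemma~\ref{lem:guess}(a), $p_\sigma(i)>0$. Therefore
\[
v(i)=u_S(i,s_\sigma)\le w_\sigma-\frac{w_\sigma}{n}\cdot\frac1n=(1-2\eta)\,w_\sigma.
\]
The posteriors average to $\mu$, so some signal $\tau$ has $p_\tau(i)\le1/n$. By Lemma~\ref{lem:guess}(a), no action of $A_i$ is played after $\tau$. Therefore
\[
v(i)\ge u_S(i,s_\tau)\ge(1-\eta)\,w_\tau\ge(1-\eta)\,w_\sigma.
\]
Since $w_\sigma>0$, the two bounds contradict each other. This proves the claim.

By Lemma~\ref{lem:guess}(b), each signal $\sigma$ now has $p_\sigma\in Q_i$ and $\supp(s_\sigma)\subseteq A_i$ for some $i$. By Lemma~\ref{lem:guess}(d), every $i$ occurs in this way. By~\eqref{eq:full}, $u_S(s_\sigma)=v$ for all $\sigma$.

All actions of $A_n$ pay the sender $1$ in state $n-1$, and all actions of $A_{n-1}$ pay her $1$ in state $n$. Hence $v(n-1)=v(n)=1$. No payoff of the sender exceeds $1$, and every spoiler pays less than $1$ at some guard. So no spoiler is played after any signal. Finally, for a mixture of working actions, the sender's payoff vector determines the mean code.
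\end{proof}

Let $z$ be the common mean code. Computing $z$ from a signal of a checker group gives
\begin{equation}\label{eq:checker}
z(2k+\ell)=1\quad(\ell\in[k]),\qquad z(3k+j)=0\quad(j\in[k]),\qquad\sum_{i=1}^kz(i)=\sum_{j=1}^kz(k+j).
\end{equation}

Now take $i\in[2k]$ and compute $z$ from one signal of the line group $A_i$. Only the items of $\mathcal L_{i,\ell}$ contribute to coordinate $2k+\ell$. By~\eqref{eq:one} and~\eqref{eq:checker}, exactly one of them is played, and it has probability $1/M$. Call its vector $x_{i,\ell}$, and let $x_i=\sum_\ell x_{i,\ell}$. The items then contribute $x_i(j)$ to coordinate $3k+j$. Since $z(3k+j)=0$, divider $j$ has probability $x_i(j)/(M\rho_{i,j})$. Only the dividers contribute to coordinate $i$, so
\begin{equation}\label{eq:finger}
z(i)=\sum_{j=1}^k\frac{x_i(j)}{\rho_{i,j}}\qquad(i\in[2k]).
\end{equation}
Substituting into the last equation of~\eqref{eq:checker} yields
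\[
\sum_{i,j\in[k]}\frac{x_i(j)-x_{k+j}(i)}{\rho_{i,j}}=0.
\]
As in \cite[Lemma~1]{Woj18}, multiply by the product of the $k^2$ primes and reduce modulo $\rho_{i,j}$. This shows that $\rho_{i,j}$ divides $x_i(j)-x_{k+j}(i)$. The difference has absolute value at most $kN<\rho_{i,j}$, so it is zero. We have found a solution.

Consequently, if the instance has no solution, the receiver plays $a_0$ with probability one in every equilibrium. The sender gets $0$, and the receiver's normalized utility is $(1/n+3\kappa)/(1+2\kappa)\le2/n$. This is the No case.

\subsubsection*{Step 3: Building an Equilibrium from a Solution}
Suppose that a solution chooses the $r_{i,\ell}$th vector of each list $\mathcal L_{i,\ell}$, and let $x_i$ be the resulting sums. Define $z(i)$ for $i\in[2k]$ by~\eqref{eq:finger}, so that $0\le z(i)\le k$. Set $z(2k+\ell)=1$ for $\ell\in[k]$, and let all other coordinates of $z$ be $0$. We use one signal for each group.

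\begin{itemize}
\item For the line group $A_i$, let $t_\ell=r_{i,\ell}/N$. Take the posterior $p^i(y)$, where $y_{2\ell-1}=t_\ell$ and $y_{2\ell}=-t_\ell^2$ for $\ell\in[k]$, and the other coordinates of $y$ are $0$. Then $g_{\ell,t}(y)=-(t-t_\ell)^2/4$. By Lemma~\ref{lem:guess}(c), the chosen items and all actions of $A_i$ with label $0$ are best responses.

The receiver plays each chosen item with probability $1/M$, divider $j$ with probability $x_i(j)/(M\rho_{i,j})$, and filler $i'$ with probability $z(i')/M$. These probabilities sum to at most $(k+2k^2)/M\le1$. He plays the idle action otherwise. The mean code is $z$.

\item For a checker group $A_b$, take the posterior $p^b(0)$, at which all working actions of the group are best responses. The receiver plays cell $(i,j)$ with probability $x_i(j)/(M\rho_{i,j})$. These probabilities sum to at most $k^2/M\le 1$, and he plays the idle action otherwise. Since $x_i(j)/\rho_{i,j}=x_{k+j}(i)/\rho_{k+j,i}$, the mean code is again $z$.
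\end{itemize}

By Lemma~\ref{lem:guess}(d), some policy induces exactly these $n$ posteriors. All signals have the same mean code, so the sender is indifferent among them in every state. This is therefore an equilibrium, and it has $U_S\ge1-\eta\ge1-1/n$. The posterior of each group puts probability at least $1-4n\kappa$ on the state of that group. By Lemma~\ref{lem:guess}(a), the receiver's normalized utility is at least $(1-4n\kappa)/(1+2\kappa)\ge1-1/n$. This is the Yes case, and Proposition~\ref{pro:reduction} follows. \qed

\section{Matching Algorithms}
\label{sec:alg}
In this section the objective is $\alpha U_S+\beta U_R$, where the rational numbers $\alpha$ and $\beta$ are part of the input.

\subsection{A Constant Number of States}

\begin{theorem}\label{thm:alg}
For some function $f$, an equilibrium that maximizes $\alpha U_S+\beta U_R$ can be computed in time $f(n)\,m^{n\lfloor n/2\rfloor}\poly(L)$.
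\end{theorem}

The \emph{pattern} of a posterior $p$ is the pair $(\supp(p),\BR(p))$. We show that there are few patterns, and that the problem becomes linear once the patterns are known.

\begin{lemma}\label{lem:patterns}
There are $O_n(m^{\lfloor n/2\rfloor})$ patterns, and they can be listed in time $O_n(m^n)\poly(L)$.
\end{lemma}

\begin{proof}
Consider the $n$-dimensional polytope
\[
\big\{(p,t)\in\Delta(\Omega)\times\R:\ u_R(p,a)\le t\le1+\max u_R\ \text{ for all }a\in A\big\}.
\]
It has at most $m+n+1$ facets. By the Upper Bound Theorem~\cite{McMullen70}, an $n$-dimensional polytope with $F$ facets has $O_n(F^{\lfloor n/2\rfloor})$ faces. The pattern of $p$ records which inequalities are tight at $(p,\max_au_R(p,a))$. The set of tight inequalities is constant on the relative interior of a face, which gives the bound.

Every nonempty face arises by making at most $n$ inequalities tight. For each such choice, linear programming finds whether the face is nonempty and which inequalities are tight on all of it. The faces on which some action's inequality is tight give the patterns, and we remove duplicates.
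\end{proof}

Let $\T=((S_\sigma,B_\sigma))_\sigma$ be a finite family of pairs of nonempty sets $S_\sigma\subseteq\Omega$ and $B_\sigma\subseteq A$. Define two polyhedra.
\begin{itemize}
\item $X(\T)$ consists of the families $(q_\sigma)$ of nonnegative vectors such that $\sum_\sigma q_\sigma=\mu$, $\supp(q_\sigma)\subseteq S_\sigma$, and $u_R(q_\sigma,b)\ge u_R(q_\sigma,a)$ for all $b\in B_\sigma$ and $a\in A$.
\item $Y(\T)$ consists of the pairs $(v,(s_\sigma))$ such that $s_\sigma\in\Delta(B_\sigma)$ and $u_S(\omega,s_\sigma)\le v(\omega)$ for all $\omega$, with equality for $\omega\in S_\sigma$.
\end{itemize}
If $X(\T)$ is nonempty, then the sets $S_\sigma$ cover $\Omega$, so both polyhedra are bounded. After discarding the signals with $q_\sigma=0$, every point of $X(\T)\times Y(\T)$ is an equilibrium. Its utilities are the linear functions
\begin{equation}\label{eq:linear}
U_S=\langle\mu,v\rangle,\qquad U_R=\sum_\sigma u_R(q_\sigma,b_\sigma),
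\end{equation}
where $b_\sigma$ is any fixed element of $B_\sigma$. Conversely, every equilibrium arises in this way from the family of its patterns. The next lemma is a small variant of \cite[Propositions~2.4 and~3.10]{BTXZ}.

\begin{lemma}\label{lem:signals}
Every equilibrium can be replaced by one with at most $n$ signals, the same $U_S$, and a weakly larger value of $\beta U_R$.
\end{lemma}

\begin{proof}
Keep the posteriors, the receiver's responses and $v$, and let $\T$ be the family of patterns. Whenever $\lambda\ge0$ and $\sum_\sigma\lambda_\sigma p_\sigma=\mu$, the family $(\lambda_\sigma p_\sigma)$ lies in $X(\T)$. These weights $\lambda$ form a nonempty polytope. By~\eqref{eq:linear}, $U_S$ is constant on it and $\beta U_R$ is linear. The maximum is attained at a vertex, which has at most $n$ positive coordinates because there are $n$ equations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
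List the patterns. For every family $\T$ of at most $n$ patterns, with repetitions allowed, maximize $\alpha U_S+\beta U_R$ over $X(\T)\times Y(\T)$ by linear programming. Return the best solution, which is optimal by Lemma~\ref{lem:signals}. By Lemma~\ref{lem:patterns}, there are $O_n(m^{n\lfloor n/2\rfloor})$ families. The time for listing the patterns is within the stated bound, since $n\le n\lfloor n/2\rfloor$.
\end{proof}

\subsection{A Constant Number of Sender Types}
Say that states $\omega$ and $\omega'$ have the same \emph{type} if $u_S(\omega,\cdot)=u_S(\omega',\cdot)$. The receiver's utility may vary arbitrarily within a type.

\begin{proposition}\label{pro:types}
For some function $f$, in games with $K$ types and any number of states, an equilibrium that maximizes $\alpha U_S+\beta U_R$ can be computed in time $f(K)\,m^{O(K^2)}\poly(L)$. Under ETH, the exponent cannot be improved to $o(K^2)$.
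\end{proposition}

\begin{proof}
The lower bound follows from Corollary~\ref{cor:approx}, since $K\le n$. For the algorithm, view the sender's payoff vectors as points of $\R^K$. Call a pair $(S,B)$ of nonempty sets \emph{small} if $S$ is a union of types and $|B|\le K+1$. There are $O_K(m^{K+1})$ small pairs.

For a small pair, let $W(S,B)$ be the set of $v\in[\min u_S,\max u_S]^K$ for which some $s\in\Delta(B)$ has $u_S(s)\le v$, with equality on $S$. Eliminating $s$ describes this polytope by $O_K(1)$ inequalities. Call $v$ a \emph{candidate} if it is the unique solution of $K$ of these inequalities, possibly from different pairs, taken as equations. There are $O_K(m^{K(K+1)})$ candidates. For each candidate $v$, let $\T(v)$ consist of all small pairs with $v\in W(S,B)$, and maximize $\beta U_R$ over $X(\T(v))$. If this program is feasible, it gives an equilibrium with interim vector $v$. Return the best equilibrium found. The running time is as claimed.

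To prove optimality, take an optimal equilibrium. By Carath\'eodory's theorem, each $s_\sigma$ can be replaced by a mixture over a set $B_\sigma\subseteq\supp(s_\sigma)$ of at most $K+1$ actions, without changing $u_S(s_\sigma)$. Let $S_\sigma$ be the union of the types that meet $\supp(p_\sigma)$. The interim vector lies in the polytope $\bigcap_\sigma W(S_\sigma,B_\sigma)$. On this polytope, $\alpha\langle\mu,v\rangle$ is maximized at a vertex $v^*$, which is a candidate. Every pair $(S_\sigma,B_\sigma)$ belongs to $\T(v^*)$. Adding up the vectors $q_\sigma$ of signals with the same pair therefore gives a point of $X(\T(v^*))$ with the original $U_R$. So the equilibrium found for $v^*$ is optimal.
\end{proof}

\section{The Number of Equilibrium Utilities}
\label{sec:count}
The algorithm of Theorem~\ref{thm:alg} compares $O_n(m^{n\lfloor n/2\rfloor})$ pieces of the equilibrium set. We now show that there can be this many separate pieces. Let $V\subseteq\R$ be the set of values that $U_S$ takes in equilibrium.

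\begin{theorem}\label{thm:count}
For every $n\ge2$ there are constants $c_n,C_n>0$ such that the following hold for games with $n$ states and $m$ actions.
\begin{enumerate}
\item[(a)] The set $V$ is a union of at most $C_nm^{n\lfloor n/2\rfloor}$ closed intervals, which may be single points.
\item[(b)] For the uniform prior and every sufficiently large $m$, there is a nonempty open set of pairs $(u_S,u_R)$ such that, for almost every pair in it, $V$ has at least $c_nm^{n\lfloor n/2\rfloor}$ isolated points.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:signals}, $V$ is the union of the images of the polytopes $X(\T)\times Y(\T)$ under $U_S$, over all families $\T$ of at most $n$ patterns. Lemma~\ref{lem:patterns} then gives (a). We prove (b) in four steps. Let $h=\lfloor n/2\rfloor$ and $N=\lfloor m/n^2\rfloor-3$.

\medskip
\noindent\textbf{Step 1: The receiver.} Take the guessing game in which every group has inner actions $(\ell,r)$ with labels $g_{\ell,r/N}$, for $\ell\in[h]$ and $r\in\{0,\dots,N\}$. If $n$ is odd, every group also has one extra inner action with label $0$. There are at most $n^2(N+3)\le m$ actions, and we add copies of $a_0$ to reach $m$. Give $(\ell,r)$ the \emph{color} $(\ell,r\bmod2)$, and give the extra action its own color. There are $n$ colors, which we identify with $[n]$.

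For $x\in[N]^h$, let $T_i(x)\subseteq A_i$ consist of $(\ell,x_\ell-1)$ and $(\ell,x_\ell)$ for all $\ell\in[h]$, together with the extra action if $n$ is odd. This set has one action of each color. Let $\theta_\ell=x_\ell(x_\ell-1)/N^2$. Let $\theta=\theta_h$ if $n$ is even, and $\theta=0$ if $n$ is odd. Define $y\in[-1,1]^{n-1}$ by
\[
y_{2\ell-1}=\frac{2x_\ell-1}{2N},\qquad y_{2\ell}=\theta-\theta_\ell\qquad(\ell\in[h]).
\]
For even $n$, this agrees with the convention $y_n=0$. For each $\ell$, the maximum of $g_{\ell,r/N}(y)$ over $r$ is $\theta/4$, and it is attained exactly at $x_\ell-1$ and $x_\ell$. By Lemma~\ref{lem:guess}(c), $\BR(p^i(y))=T_i(x)$.

Moreover, $y$ is the only point of $\R^{n-1}$ at which the labels of $T_i(x)$ are all equal. The tie within pair $\ell$ determines $y_{2\ell-1}$. The ties with pair $h$ (for even $n$) or with the extra action (for odd $n$) then determine the other coordinates. So the $n-1$ indifference equations, together with $\sum_\omega p(\omega)=1$, form a nonsingular linear system in $p$. By continuity, after any sufficiently small change of $u_R$, there is still a posterior in $Q_i$ whose set of best responses is $T_i(x)$.

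\medskip
\noindent\textbf{Step 2: The sender.} Every action that is not inner pays the sender $1/20$ in all states. An inner action of $A_i$ with color $j$ has the payoff vector
\begin{equation}\label{eq:base}
\tfrac34\mathbf 1+\tfrac18e_j\quad\text{if }j\ne i,\qquad\qquad \tfrac34\mathbf 1-\tfrac18\sum_{j'\ne i}e_{j'}\quad\text{if }j=i.
\end{equation}
For any $n$-element sets $T_i\subseteq A_i$, consider the following square linear system in the unknowns $v\in\R^n$ and $s_i\in\R^{T_i}$:
\begin{equation}\label{eq:system}
\sum_{a\in T_i}s_i(a)=1,\qquad\sum_{a\in T_i}s_i(a)\,u_S(a)=v\qquad(i\in[n]).
\end{equation}
Let $\mathbf x=(x^1,\dots,x^n)\in([N]^h)^n$ and $T_i=T_i(x^i)$. With the payoffs~\eqref{eq:base}, the equations of group $i$ force $v(i)=3/4$. Thus $v=\frac34\mathbf1$. Coordinate $j\ne i$ of the equations of group $i$ then says that colors $j$ and $i$ have equal weight, so every $s_i$ is uniform. The system is therefore nonsingular, and its solution has positive weights.

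Choose an open ball $\mathcal U$ around $(u_S,u_R)$, small enough that throughout $\mathcal U$:
\begin{itemize}
\item Lemma~\ref{lem:guess}(b) holds, and the posteriors of Step~1 exist for all $i$ and $x$;
\item for every $\mathbf x$, system~\eqref{eq:system} is nonsingular and its solution has positive weights;
\item the sender's payoffs lie in $(1/2,1)$ for inner actions and in $(0,1/10)$ for all other actions.
\end{itemize}
By Lemma~\ref{lem:guess}(d), in every game of $\mathcal U$, each $\mathbf x$ gives an equilibrium with $n$ signals and responses $s_1,\dots,s_n$. Its value $\Phi_{\mathbf x}=\langle\mu,v\rangle$ exceeds $1/2$.

\medskip
\noindent\textbf{Step 3: The values are distinct.} Each $\Phi_{\mathbf x}$ is a rational function of $u_S$. For $\mathbf x\ne\tilde{\mathbf x}$, choose $i$ and an action $a\in T_i(x^i)\setminus T_i(\tilde x^i)$. Starting from~\eqref{eq:base}, add a small $\zeta>0$ to $u_S(i,a)$. This does not change $\Phi_{\tilde{\mathbf x}}$. In the system for $\mathbf x$, the groups $j\ne i$ still force $v(j)=3/4$, so $s_i$ is still uniform and $v(i)=3/4+\zeta/n$. Hence $\Phi_{\mathbf x}-\Phi_{\tilde{\mathbf x}}$ is a nonzero rational function. It follows that the $N^{hn}$ values $\Phi_{\mathbf x}$ are pairwise distinct almost everywhere in $\mathcal U$.

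\medskip
\noindent\textbf{Step 4: The values are isolated.} Two further properties hold almost everywhere. First, no posterior has $n+1$ best responses. Otherwise, the $n$ differences between the receiver's payoff vector for one of them and his vectors for the others would all be orthogonal to the posterior, so their determinant would vanish. Second, system~\eqref{eq:system} is nonsingular for every choice of $n$-element sets $T_i\subseteq A_i$. Its determinant is a polynomial in $u_S$, and this polynomial is nonzero because we may assign the $n$ vectors~\eqref{eq:base} to the members of each $T_i$.

Take a game in $\mathcal U$ with both properties, and an equilibrium with $U_S>1/2$. Some signal pays the sender more than $1/2$ in some state. If $w$ is the probability of an inner action after that signal, then $w+(1-w)/10>1/2$, so $w>4/9$. That signal therefore pays more than $2/9>1/10$ in every state. It follows that an inner action has positive probability after every signal.

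By parts (b) and (d) of Lemma~\ref{lem:guess}, for each $i$ some signal has its posterior in $Q_i$ and all of its best responses in $A_i$. There are at most $n$ of these best responses, and we extend them to an $n$-element set $T_i\subseteq A_i$. By~\eqref{eq:full}, the interim vector and the responses to these $n$ signals solve~\eqref{eq:system}. The solution is unique, and there are finitely many choices of $(T_1,\dots,T_n)$. So $V\cap(1/2,\infty)$ is finite, and each of the $N^{hn}=\Omega_n(m^{n\lfloor n/2\rfloor})$ values $\Phi_{\mathbf x}$ is isolated in $V$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
\paragraph{Randomization by the receiver.} The quadratic exponent depends on mixed responses. To optimize over the equilibria in which the receiver does not randomize, one can run the algorithm of Theorem~\ref{thm:alg} on the fewer than $2^nm$ pairs of the form $(S,\{a\})$. This takes time $f(n)\,m^n\poly(L)$.

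\paragraph{Approximate incentives.} Theorem~\ref{thm:main} concerns exact equilibria. In every game of the reduction, full revelation followed by the idle action of the correct group violates the incentive constraints by only $O(1/n^2)$. The reduction therefore gives no lower bound for equilibria with incentive errors of that size.

\paragraph{The leading constant.} Theorem~\ref{thm:count} shows that any algorithm that lists all components of $V$ needs an exponent of at least $n\lfloor n/2\rfloor$. For arbitrary optimization algorithms, our lower bound is $cn^2$ with an unspecified $c>0$. We leave open whether the best equilibrium can be found with exponent $(\frac12-\epsilon)n^2$ for some $\epsilon>0$ and all large $n$.

\begin{thebibliography}{99}
\small
\bibitem{AH03} R.~J. Aumann and S.~Hart. Long cheap talk. \emph{Econometrica}, 71(6):1619--1660, 2003.
\bibitem{BTXZ} Y.~Babichenko, I.~Talgam-Cohen, H.~Xu, and K.~Zabarnyi. Algorithmic cheap talk. arXiv:2311.09011, version of September 2024.
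\bibitem{BEHR} M.~Bedaywi, S.~Emmons, N.~Haghtalab, and S.~Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.
\bibitem{CS82} V.~P. Crawford and J.~Sobel. Strategic information transmission. \emph{Econometrica}, 50(6):1431--1451, 1982.
\bibitem{CFG17} M.~Cygan, F.~V. Fomin, A.~Golovnev, A.~S. Kulikov, I.~Mihajlin, J.~Pachocki, and A.~Soca{\l}a. Tight lower bounds on graph embedding problems. \emph{Journal of the ACM}, 64(3), 2017.
\bibitem{DX16} S.~Dughmi and H.~Xu. Algorithmic Bayesian persuasion. In \emph{STOC}, 2016.
\bibitem{Forges20} F.~Forges. Games with incomplete information: From repetition to cheap talk and persuasion. \emph{Annals of Economics and Statistics}, 137:3--30, 2020.
\bibitem{HKKLL} C.~Hunkenschr\"oder, K.-M. Klein, M.~Kouteck\'y, A.~Lassota, and A.~Levin. Tight lower bounds for block-structured integer programs. In \emph{IPCO}, 2024. arXiv:2402.17290.
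\bibitem{ITS26} C.~Ickstadt, T.~Theobald, and B.~von Stengel. Equilibrium numbers in non-square bimatrix games. arXiv:2609.24878, 2026.
\bibitem{IP01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.
\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.
\bibitem{KG11} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6):2590--2615, 2011.
\bibitem{Keiding97} H.~Keiding. On the maximal number of Nash equilibria in an $n\times n$ bimatrix game. \emph{Games and Economic Behavior}, 21:148--160, 1997.
\bibitem{KM96} D.~Koller and N.~Megiddo. Finding mixed strategies with small supports in extensive form games. \emph{International Journal of Game Theory}, 25:73--92, 1996.
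\bibitem{LR20} E.~Lipnowski and D.~Ravid. Cheap talk with transparent motives. \emph{Econometrica}, 88(4):1631--1660, 2020.
\bibitem{McMullen70} P.~McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika}, 17:179--184, 1970.
\bibitem{Park97} I.-U. Park. Generic finiteness of equilibrium outcome distributions for sender-receiver cheap-talk games. \emph{Journal of Economic Theory}, 76:431--448, 1997.
\bibitem{PW10} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{SODA}, 2010.
\bibitem{vS99} B.~von Stengel. New maximal numbers of equilibria in bimatrix games. \emph{Discrete \& Computational Geometry}, 21:557--568, 1999.
\bibitem{Tovey84} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.
\bibitem{Woj18} D.~Wojtczak. On strong NP-completeness of rational problems. In \emph{CSR}, 2018. arXiv:1802.09465.
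\end{thebibliography}

\appendix
\section{Omitted Proofs in Sections~\ref{sec:model} and~\ref{sec:hard}}

\subsection{Proof of Lemma~\ref{lem:guess}}
\label{app:guess}
The label of an inner action satisfies $|g(y)|\le\max\{1,\|y\|_\infty\}$. The largest label of a fence at $y$ is $5\|y\|_\infty-7$.

\medskip
\noindent(a) Every posterior has $\|y^i(p)\|_\infty\le1/\kappa$. So every label is at most $5/\kappa+7\le6/\kappa$ in absolute value at $y^i(p)$, and $|u_R(p,a)-p(i)|\le6\delta/\kappa=\kappa$. If $a\in A_i$ is a best response, comparing it with $a_0$ gives $p(i)+\kappa\ge1/n+2\kappa$.

\medskip
\noindent(b) Suppose that $p\notin Q_i$, so that $t=\|y^i(p)\|_\infty\ge2$. Some fence of $A_i$ has label $5t-7\ge t+1$, while the inner actions of $A_i$ have labels at most $t$. This fence beats each of them by at least $\delta$.

Now suppose that $p\in Q_i$. By (a), every action of $A_i$ yields at least $1-6n\kappa\ge0.97$. Every other action yields at most $\max\{6\kappa,\frac12+2\kappa\}\le0.51$. Both comparisons remain strict when the entries of $u_R$ change by less than $\delta/2$.

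\medskip
\noindent(c) The posterior $p^i(y)$ lies in $Q_i$, so all best responses are in $A_i$ by the previous paragraph. At $y$, fences have labels at most $-2$ and inner actions have labels at least $-1$. The claim follows.

\medskip
\noindent(d) Write the matrix with rows $p_1,\dots,p_n$ as $I-E$. Each row of $E$ has $\ell_1$-norm at most $10n\kappa=1/(10n)$. The row vector $\lambda=\mu\sum_{r\ge0}E^r$ is therefore well defined, and it satisfies $\sum_j\lambda_jp_j=\mu$ and
\[
\|\lambda-\mu\|_1\le\frac1{10n-1}<\frac1n.
\]
So its coordinates are positive. They sum to $1$ because $\mu$ and all $p_j$ are probability vectors. For the converse, a point of $Q_{j'}$ with $j'\ne j$ puts probability less than $5\kappa<1/n$ on state $j$. Such points alone cannot average to $\mu$. \qed

\subsection{Proof of Proposition~\ref{pro:sat}}
\label{app:sat}
Rows of the matrix will correspond to sets of variables, and columns to sets of clauses. An entry will record the truth values on which its row and its column must agree. We first make sure that each entry has few bits.

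Partition the variables into $k^2$ blocks $Z_{i,\ell}$, for $i,\ell\in[k]$, each of size at most $\lceil\nu/k^2\rceil$. Let $Z_i=\bigcup_\ell Z_{i,\ell}$, so that $|Z_i|\le\nu/k+k$. The \emph{class} of a clause is the set of indices $i$ such that the clause contains a variable of $Z_i$. There are at most $k^3$ classes and at most $3\nu$ clauses. Sort the clauses by class and deal them cyclically into sets $C_1,\dots,C_k$. Split each $C_j$ into $k$ blocks $C_{j,\ell}$, each of size at most $\lceil3\nu/k^2\rceil$.

Let $O_{i,j}$ be the set of \emph{occurrences} $(\xi,C)$ such that the variable $\xi\in Z_i$ appears in the clause $C\in C_j$. At most $3\nu/k+3k$ clauses meet $Z_i$, and they form a union of classes. From a class of size $b$, the set $C_j$ receives at most $b/k+1$ clauses. Hence
\[
|O_{i,j}|\le3\Big(\frac{3\nu}{k^2}+3+k^3\Big)\le\frac{9\nu}{k^2}+12k^3\le\log_2N.
\]
Give the occurrences in $O_{i,j}$ the distinct weights $1,2,4,\dots,2^{|O_{i,j}|-1}$. Every subset of $O_{i,j}$ then has total weight below $N$, and different subsets have different total weights.

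We now define the lists, for $i,j,\ell\in[k]$.
\begin{itemize}
\item The list $\mathcal L_{i,\ell}$ has one vector for each assignment to $Z_{i,\ell}$. Its $j$th entry is the total weight of the occurrences $(\xi,C)\in O_{i,j}$ such that $\xi\in Z_{i,\ell}$ and $\xi$ is set to true.
\item The list $\mathcal L_{k+j,\ell}$ has one vector for each way of choosing, separately for every clause of $C_{j,\ell}$, a satisfying assignment to the variables of that clause. Its $i$th entry is the total weight of the occurrences $(\xi,C)\in O_{i,j}$ such that $C\in C_{j,\ell}$ and the assignment chosen for $C$ sets $\xi$ to true.
\end{itemize}
An empty block contributes the zero vector, so all lists are nonempty. Their lengths are at most $8^{\lceil3\nu/k^2\rceil}\le N$, and we repeat vectors to make each length exactly $N$. The construction takes time $\poly(N,\nu)$.

A choice from all the lists amounts to a global assignment, together with a satisfying local assignment for each clause. The number $x_i(j)$ is the weight of the occurrences in $O_{i,j}$ whose variable is true in the global assignment. The number $x_{k+j}(i)$ is the weight of those whose variable is true in the local assignment of their clause. These numbers agree for all $i$ and $j$ exactly when every local assignment is a restriction of the global one. Such a choice exists if and only if the formula is satisfiable. \qed

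\end{document}
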